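# The Limits of Balance: From Multi-Step CLIP to Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLIP loss applies one Sinkhorn iteration to the similarity matrix of a batch, and it yields a lower bound on mutual information. Liu, Mehta, Pal and Harchaoui proposed applying more iterations. We ask how many iterations the bound survives, and the answer is two. Over all distributions and all critics, their symmetric two-step objective at batch size $n$ exceeds the mutual information by at most $1/(24n^2)+O(n^{-3})$, and the constant $1/24$ is sharp. With three or more iterations, or with two iterations in only one order, the worst-case excess does not vanish as $n$ grows. We also show that, at the true density ratio, the bias after $k$ iterations is governed by the $2k$-th powers of the singular values of the conditional mean operator. The corrected two-step objective is therefore a valid lower bound with smaller leading bias than InfoNCE.

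## 1 Introduction

Contrastive models such as CLIP (Radford et al., 2021) learn by matching the images in a batch to their captions. The usual justification is information-theoretic. For $n$ independent pairs, $\log n$ minus the expected matching cross-entropy is at most the mutual information of one pair, whatever scores the model uses (van den Oord et al., 2018; Poole et al., 2019). This is the InfoNCE bound. It guarantees that a small loss reflects real dependence.

Liu et al. (2024) view the softmax in CLIP as the first step of *data balancing*, the alternating normalization of rows and columns. They run $k$ steps in each of the two possible orders and average the resulting losses. They report better zero-shot accuracy with $k=2$, a variant they call Multi-CLIP. Every extra step lowers the loss. Their theory concerns empirical measures balanced against known marginals, and it does not say what this lower loss measures.

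There is reason for caution. Once rows and columns are both normalized, an image can be matched to a caption because the other captions are taken. This process of elimination uses information that no single pair contains. We therefore ask: *by how much can the $k$-step objective exceed the mutual information?*

**Contributions.** We determine the order of the worst-case excess for every $k$, and its leading constant for $k=2$. We also compute the bias at the true density ratio from the nontrivial singular values $s_2\ge s_3\ge\cdots$ of the conditional mean operator.

| Iterations | Worst-case excess | Leading deficit at the density ratio |
|---|---|---|
| $1$ | $0$ (known) | $\sum_{j\ge2}s_j^2/(2n)$ |
| $2$ | $1/(24n^2)+O(n^{-3})$ | $\sum_{j\ge2}s_j^4/(2n)$ |
| $3\le k<\infty$ | between a constant $c>0$ and $1$ | $\sum_{j\ge2}s_j^{2k}/(2n)$ |
| $\infty$ | between $0.1$ and $1$ for large $n$ | $O(n^{-2})$ |

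The second row requires the average over both orders, since either order alone can exceed the mutual information by a constant. Sec. 2 defines the objectives and Sec. 3 states the results. Complete proofs are in the appendix.

## 2 Balanced Objectives in Practice

Let $P$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with positive marginals $P_X,P_Y$. Its density ratio and mutual information, in nats, are
$$r(x,y)=\frac{P(x,y)}{P_X(x)P_Y(y)},\qquad I=\mathbb E_P[\log r].$$
A *critic* is a function $K\ge0$ on $\mathcal X\times\mathcal Y$ that is positive on the support of $P$.

Draw $n\ge2$ independent pairs $(X_i,Y_i)\sim P$ and form the matrix $[K(X_i,Y_j)]_{i,j}$. One iteration rescales every row, or every column, to have sum one. Let $R^{(k)}$ be the result of $k\ge1$ alternating iterations starting with the rows, and $Q^{(k)}$ the result starting with the columns. Define
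$$J_R^{(k)}(K)=\mathbb E\Big[\frac1n\sum_{i=1}^n\log\big(nR^{(k)}_{ii}\big)\Big],\qquad J_n^{(k)}(K)=\frac{J_R^{(k)}(K)+J_Q^{(k)}(K)}2,\tag{1}$$
where $J_Q^{(k)}$ is defined from $Q^{(k)}$ in the same way. In terms of the loss $L_n^{(k)}$ of Liu et al., $J_n^{(k)}=2\log n-\mathbb E L_n^{(k)}/n$.

After the first iteration, the sums being normalized have average one. By Jensen's inequality, the quantity inside the expectation in (1) is therefore nondecreasing in $k$. It is at most $\log n$, so the limit $J_n^{(\infty)}$ exists.

**Example 1: CLIP and its variants.** If $\log K$ is the inner product of two encoders, then $k=1$ is CLIP and $k=2$ is Multi-CLIP. The case $k=\infty$ is the inverse optimal transport loss studied by Shi et al. (2023) and Chen et al. (2024).

**Example 2: Matching by elimination.** Let $n=2$, $P(1,0)=P(0,1)=\eta$ and $P(0,0)=1-2\eta$. Then $I=\eta^2+O(\eta^3)$. Take $K(1,1)=0$, $K(0,0)=1$ and $K(1,0)=K(0,1)=t$.

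With probability $2\eta^2$ the batch contains both $(1,0)$ and $(0,1)$, and its balanced matrices tend to the identity as $t\to\infty$. Every other batch has equal rows or equal columns, so two iterations make all entries $1/2$. Hence $J_2^{(2)}(K)\to(2\log2)\eta^2$, which exceeds $I$ by about 39% for small $\eta$.

## 3 Theoretical Analysis of the Excess Information

**Preliminaries.** Example 2 shows that some correction is needed. The smallest one that restores a lower bound is
$$\Delta_n^{(k)}=\sup_{P,K}\big(J_n^{(k)}(K)-I\big),$$
where the alphabets may have any finite size. The InfoNCE bound says that $\Delta_n^{(1)}=0$.

The same corrections work on arbitrary measurable spaces for critics bounded away from $0$ and $\infty$. Such a critic can be approximated by one that is constant on the cells of a product partition, and quantization does not increase $I$.

**Theorem 1.** *For every $n\ge2$, we have $0<\Delta_n^{(2)}\le\log\frac n{n-1}$. As $n\to\infty$,*
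$$\Delta_n^{(2)}=\frac1{24n^2}+O(n^{-3}).$$

In particular, $\log(n-1)$ minus the expected Multi-CLIP cross-entropy is a lower bound on $I$ at every batch size. The next result shows that both the number of iterations and the symmetrization matter.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For all $n\ge2$ and $3\le k\le\infty$,*
$$c\le\Delta_n^{(k)}\le\frac1n\log\frac{n^n}{n!}<1.$$
*Moreover, $\liminf_n\Delta_n^{(\infty)}>0.1$.*

*(b) For all large $n$, $\ \sup_{P,K}\big(J_R^{(2)}(K)-I\big)\ge c$.*

**From critics to a single random variable.** Call a random variable $W\ge0$ *admissible* if it has mean one and takes finitely many values. Write $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. For independent copies $W_1,W_2,\dots$ of $W$, let $e_j=\operatorname{Ent}(W_1+\dots+W_j)$, and set
$$A_n(W)=e_n-e_{n-1},\qquad B_n(W)=\frac{e_n}n-\operatorname{Ent}(n-1+W),\qquad S_n=A_n+B_n.$$
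The variables $W^x=r(x,Y')$ with $Y'\sim P_Y$, and $W^y=r(X',y)$ with $X'\sim P_X$, are admissible. We prove that every critic satisfies
$$J_R^{(2)}(K)\le I-\sum_xP_X(x)A_n(W^x)-\sum_yP_Y(y)B_n(W^y).\tag{2}$$

The term $B_n$ is nonnegative, but $A_n$ can be negative. In (2) they are evaluated on different modalities, so one need not compensate for the other. Reversing the order swaps their roles, and the average involves only $S_n$.

We then show that, for large $n$, the infimum of $S_n$ can be taken over rescaled Bernoulli variables. For a fixed Bernoulli parameter $p$, the value is $(1-p)(1-2p)/(6n^2p^2)$ to leading order. The minimum, at $p=2/3$, gives the constant $1/24$.

**From planted matchings to excess.** Our examples have a batch matrix with unit diagonal and independent Bernoulli entries elsewhere. If each row has about $d$ nonzero entries, where $1\ll d\ll n$, then two iterations fall short of $I$ by about $1/(6d^2)$. The third iteration gains at least about $1/(2d^2)$. Fixing $d$ leaves an excess that does not depend on $n$.

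**From iterations to singular values.** Let $\mu_X$ and $\mu_Y$ denote conditional expectation given $X$ and given $Y$ under $P$. As in Liu et al., there are orthonormal systems $(\alpha_j)$ in $L^2(P_X)$ and $(\beta_j)$ in $L^2(P_Y)$ with $\mu_Y\alpha_j=s_j\beta_j$ and $\mu_X\beta_j=s_j\alpha_j$. Here $\alpha_1=\beta_1=1$, and $1=s_1\ge s_2\ge\cdots\ge0$ are the singular values.

**Theorem 3.** *Fix $P$ with $s_2<1$. Uniformly over $1\le k\le\infty$,*
$$I-J_n^{(k)}(r)=\frac1{2n}\sum_{j\ge2}s_j^{2k}+O(n^{-2}).$$
*The batch objective whose mean is $J_n^{(k)}(r)$ has variance $\operatorname{Var}_P(\log r)/n+O(n^{-2})$, also uniformly in $k$.*

At the density ratio, balancing thus reduces the bias of the contrastive objective and leaves its leading variance unchanged. By Thms. 1 and 3, the valid bound $J_n^{(2)}(r)-\Delta_n^{(2)}$ has leading deficit $\sum_{j\ge2}s_j^4/(2n)$. This is at most $s_2^2$ times the leading deficit of InfoNCE, for which $r$ is an optimal critic.

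## 4 Illustrations

**A noisy channel.** Let $X$ be uniform on $m$ symbols. Let $Y=X$ with probability $s$, and otherwise let $Y$ be independent and uniform. This is the synthetic model of Liu et al., with $s_2=\dots=s_m=s$. The leading deficit is $(m-1)s^{2k}/(2n)$. For $m=11$, $s=1/2$ and $n=512$, it is $2.4\times10^{-3}$ for CLIP and $6.1\times10^{-4}$ for Multi-CLIP. The leading term of the correction is only $1.6\times10^{-7}$.

**The worst case for two iterations.** Let $(X,Y)$ be a uniformly random pair of non-orthogonal vectors over $\mathbb F_3$, and let $K=r$. As the dimension grows, the excess tends to $1/(24n^2)+O(n^{-3})$, by Lems. 11 and 12.

**Related Work.** Poole et al. (2019) prove the InfoNCE bound for in-batch negatives, and Ryu et al. (2025) identify the divergence that it targets. Song and Ermon (2020) prove lower bounds for objectives with one global normalization, including reweighted versions that can exceed $\log n$. They also show that a reweighted InfoNCE can exceed the mutual information. Tschannen et al. (2020) show that the bound can fail with non-i.i.d. negatives. In our setting the pairs are i.i.d. and the excess comes from balancing itself. Unnormalized bounds such as that of Nguyen et al. (2010) are exact at the density ratio, so our improvement in bias is relative to InfoNCE.

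Shi et al. (2023) and Chen et al. (2024) also study Sinkhorn contrastive losses, and the latter prove that the converged loss is below that of the finite iterates. We know of no earlier comparison between these multi-step objectives and mutual information.

The divergence in Lem. 4 compares a permutation mixture with its i.i.d. counterpart, as in Han and Niles-Weed (2024) and Liang and Han (2025). Our random matrices are instances of the planted matching model (Moharrami et al., 2021; Ding et al., 2023). Comparing independent summands with i.i.d. draws from their mixture is an idea of Hoeffding (1956). The case $k=1$ of Thm. 3 is a standard delta-method calculation, analogous to those of Nowozin (2018). Conditional mean operators also govern the expansions of Harchaoui et al. (2024) for discrete Schrödinger bridges.

## 5 Conclusion

The mutual information guarantee of CLIP extends to two symmetrized balancing iterations, with a sharp correction of order $n^{-2}$. It does not extend to a third iteration, or to a single order, with any vanishing correction. We have not determined the limiting worst-case constants for $k\ge3$.

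## References

- Z. Chen, C.-H. Lin, R. Liu, J. Xiao and E. L. Dyer. Your contrastive learning problem is secretly a distribution alignment problem. *NeurIPS*, 2024.
- J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. *Probab. Theory Related Fields*, 2023.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- Z. Harchaoui, L. Liu and S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 2024.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.
- Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.
- L. Liu, R. Mehta, S. Pal and Z. Harchaoui. The benefits of balance: from information projections to variance reduction. arXiv:2408.15065, 2024.
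- M. Moharrami, C. Moore and J. Xu. The planted matching problem: phase transitions and exact results. *Ann. Appl. Probab.*, 2021.
- X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory*, 2010.
- S. Nowozin. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.
- A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- J. J. Ryu, P. Yeddanapudi, X. Xu and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
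- L. Shi, G. Zhang, H. Zhen, J. Fan and J. Yan. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. *ICML*, 2023.
- R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific J. Math.*, 1967.
- J. Song and S. Ermon. Multi-label contrastive predictive coding. *NeurIPS*, 2020.
- M. Tschannen, J. Djolonga, P. K. Rubenstein, S. Gelly and M. Lucic. On mutual information maximization for representation learning. *ICLR*, 2020.

# Appendix

## A Notation

Throughout, $\nu=n-1$, $\ell_n=\log(n/\nu)$, and
$$\varepsilon_n=-\inf\{S_n(W):W\text{ admissible}\}.$$
We use two integral formulas:
$$\mathbb E\log Z=\int_0^\infty\big(e^{-\theta}-\mathbb Ee^{-\theta Z}\big)\frac{d\theta}\theta,\tag{3}$$
$$\operatorname{Ent}(Z)=\int_0^\infty\big(\mathbb Ee^{-\theta Z}-e^{-\theta\,\mathbb EZ}\big)\frac{d\theta}{\theta^2}.\tag{4}$$
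The first is Frullani's formula, valid when $\mathbb E|\log Z|<\infty$. It shows that increasing the Laplace transform decreases $\mathbb E\log Z$. The second, for finitely valued $Z\ge0$, follows from Frullani's formula after an integration by parts.

## B From Critics to a Single Random Variable

For distributions $\pi,\kappa$ on a finite set, let $\bar\kappa=(\pi+\nu\kappa)/n$. Let $M$ be the law obtained by uniformly permuting the coordinates of $\pi\otimes\kappa^{\otimes\nu}$. Define
$$T(\pi,\kappa)=\operatorname{KL}(M\,\|\,\bar\kappa^{\otimes n}).$$

**Lemma 4.** *If $\kappa>0$ and $W=(\pi/\kappa)(Z)$ with $Z\sim\kappa$, then $T(\pi,\kappa)=B_n(W)$. For fixed $\pi$, the map $\kappa\mapsto T(\pi,\kappa)$ is convex.*

*Proof.* Every marginal of $M$ is $\bar\kappa$, so
$$T=\operatorname{KL}(M\|\kappa^{\otimes n})-n\operatorname{KL}(\bar\kappa\|\kappa).$$
The two likelihood ratios are $(W_1+\dots+W_n)/n$ and $(\nu+W)/n$. This proves the first claim.

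By (4), with $\phi(\theta)=\mathbb Ee^{-\theta W}$,
$$B_n(W)=\int_0^\infty\Big[\frac{\phi^n-e^{-n\theta}}n-e^{-\nu\theta}(\phi-e^{-\theta})\Big]\frac{d\theta}{\theta^2}.$$
The integrand is convex in $\phi$, so $B_n$ is convex in the law of $W$.

Now let $\kappa=\sum_at_a\kappa_a$ be a convex combination. Since $T=nH(\bar\kappa)-H(M)$ is continuous, we may assume that all $t_a$ and $\kappa_a$ are positive. Put $\tilde\pi(a,x)=t_a\pi(x)$ and $\tilde\kappa(a,x)=t_a\kappa_a(x)$. Forgetting $a$ and applying data processing gives $T(\pi,\kappa)\le T(\tilde\pi,\tilde\kappa)$. The law of the likelihood ratio for $(\tilde\pi,\tilde\kappa)$ is the $t$-mixture of the laws for $(\pi,\kappa_a)$. Convexity of $B_n$ then gives $T(\tilde\pi,\tilde\kappa)\le\sum_at_aT(\pi,\kappa_a)$. ∎

**Proposition 5.** *Inequality (2) holds for every $P$, $K$ and $n\ge2$. Consequently $\Delta_n^{(2)}\le\varepsilon_n$.*

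*Proof.* By exchangeability, $J_R^{(2)}=\mathbb E\log(nR_{11}^{(2)})$. Condition on $Y_1,\dots,Y_n$. The $X_i$ are then independent with laws $\pi_i=P(\cdot\mid Y_i)$, and
$$R^{(2)}_{11}=\frac{f(X_1)}{\sum_if(X_i)},\qquad f(x)=\frac{K(x,Y_1)}{\sum_jK(x,Y_j)}.$$
Set $\pi=\pi_1$ and $\kappa=\nu^{-1}\sum_{i\ge2}\pi_i$.

Replace $X_2,\dots,X_n$ by i.i.d. draws from $\kappa$. By the AM–GM inequality, this increases the Laplace transform of $\sum_if(X_i)$. So (3) gives
$$\mathbb E\big[\log(nR_{11}^{(2)})\mid Y_1,\dots,Y_n\big]\le\mathbb E_{\pi\otimes\kappa^{\otimes\nu}}[\log g],\qquad g(z)=\frac{nf(z_1)}{\sum_if(z_i)}.$$
Since $M$ is exchangeable, $\mathbb E_Mg=1$. By Gibbs' inequality, the right side is at most $\operatorname{KL}(\pi\otimes\kappa^{\otimes\nu}\|M)$.

The function $\log(M/\bar\kappa^{\otimes n})$ is symmetric, so its mean under $\pi\otimes\kappa^{\otimes\nu}$ is $T(\pi,\kappa)$. Therefore
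$$\begin{aligned}\operatorname{KL}(\pi\otimes\kappa^{\otimes\nu}\|M)&=\operatorname{KL}(\pi\|\bar\kappa)+\nu\operatorname{KL}(\kappa\|\bar\kappa)-T(\pi,\kappa)\\&=\operatorname{KL}(\pi\|P_X)+\nu\operatorname{KL}(\kappa\|P_X)-n\operatorname{KL}(\bar\kappa\|P_X)-T(\pi,\kappa).\end{aligned}$$

Now average over the $Y_i$. The first term gives $I$. Since $\pi_i(x)/P_X(x)=r(x,Y_i)$, the next two give $-\sum_xP_X(x)A_n(W^x)$. Finally, $\mathbb E[\kappa\mid Y_1]=P_X$, so Lem. 4 and Jensen's inequality give
$$\mathbb ET(\pi,\kappa)\ge\mathbb ET(\pi,P_X)=\sum_yP_Y(y)B_n(W^y).$$
This proves (2). Averaging it with the same inequality for the reverse order yields
$$J_n^{(2)}(K)\le I-\frac12\sum_xP_X(x)S_n(W^x)-\frac12\sum_yP_Y(y)S_n(W^y)\le I+\varepsilon_n.\qquad∎$$

## C Analysis of the Extremal Problem

### C.1 Comparison across Batch Sizes

Let $W^*$ be the size-biased version of $W$, so that $\mathbb Eh(W^*)=\mathbb E[Wh(W)]$. Take $w=W^*/\nu$ independent of $U=(W_1+\dots+W_\nu)/\nu$. By symmetry, $e_n/n=\mathbb E\log(U+w)-\ell_n$. Also, for $z\ge0$,
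$$\mathbb E[(z+W)\log(z+W)]-z\log z=1+\int_0^1\mathbb E\log(z+\sigma W^*)\,d\sigma.$$
Apply this with $z=\nu U$ and with $z=\nu$, and subtract. We obtain
$$S_n(W)+\ell_n=\mathbb E\Big[\log(U+w)+\int_0^1\log\frac{U+\sigma w}{1+\sigma w}\,d\sigma\Big].\tag{5}$$
By (3), the right side decreases if the Laplace transform of $U$ increases while the law of $w$ stays fixed.

**Lemma 6.** *The sequence $\varepsilon_n-\ell_n$ is nondecreasing.*

*Proof.* Let $n'>n$ and $\nu'=n'-1$. Let $W'$ equal $(\nu'/\nu)W$ with probability $\nu/\nu'$, and $0$ otherwise. Passing from $(n,W)$ to $(n',W')$ preserves the law of $w$. It changes the Laplace transform of $U$ from $(1-a/\nu)^\nu$ to the larger value $(1-a/\nu')^{\nu'}$, where $a=\nu(1-\mathbb Ee^{-\theta W/\nu})$. Hence $S_n(W)+\ell_n\ge S_{n'}(W')+\ell_{n'}$. ∎

For $p\in(0,1]$, let $W_{[p]}$ equal $1/p$ with probability $p$, and $0$ otherwise. Put $d=\nu p$ and $\vartheta(z)=(z+2)\log(z+1)-z\log z$. Then (5) reads
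$$S_n(W_{[p]})+\ell_n=\mathbb E\vartheta(N)-2\log d-(d+1)\log(1+1/d),\qquad N\sim\operatorname{Bin}(\nu,p).\tag{6}$$
Let $S(d)$ denote the right side of (6) when $N\sim\operatorname{Poi}(d)$. The Poisson law has the larger Laplace transform, so
$$S_n(W_{[p]})\ge S(d)-\ell_n.\tag{7}$$

### C.2 A Poisson Inequality

**Lemma 7.** *For every $d_0>0$, $\ \inf_{0<d\le d_0}S(d)>0$.*

*Proof.* First let $d\le2/3$. Since $\vartheta(0)=0$ and $\vartheta(j)\ge3\log2$ for $j\ge1$,
$$\mathbb E\vartheta(N)\ge3(1-e^{-d})\log2\ge2d\log2\ge(1+d)\log(1+d).$$
Hence $S(d)\ge(1-d)\log(1/d)\ge\frac13\log\frac32$. By continuity, it remains to show that $S(d)>0$ for $d\ge2/3$.

Let $a=1/(N+1)$ and let $\psi$ be the digamma function. We use four standard relations:
$$\log(N+1)-\psi(N+1)\ge\frac a2+\frac{a^2}{12}-\frac{a^4}{120},\qquad N\log\Big(1+\frac1N\Big)=1-\sum_{j\ge1}\frac{a^j}{j(j+1)},$$
$$\mathbb E\psi(N+1)-\log d=\int_d^\infty\frac{e^{-t}}t\,dt\ge\frac{e^{-d}}{d+1},$$
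$$1+\frac1{2d}-(d+1)\log\Big(1+\frac1d\Big)=\int_0^1\frac{\sigma(1-\sigma)}{d(d+\sigma)}\,d\sigma\ge\frac1{d(6d+3)}.$$
The last two inequalities are Jensen's. Since $\vartheta(N)=2\log(N+1)+N\log(1+1/N)$ and $\mathbb Ea=(1-e^{-d})/d$, they give
$$S(d)\ge\frac1{d(6d+3)}-\frac{e^{-d}}{2d}+\frac{2e^{-d}}{d+1}-\mathbb Eb(a),\qquad b(a)=\frac{a^4}{60}+\sum_{j\ge3}\frac{a^j}{j(j+1)}.$$

At $N=0$ we have $b(1)=7/20$. The function $(1+a)b(a)/a^2$ is increasing, and its value at $a=1/2$ is $6\big(\frac1{960}+\frac{17}{24}-\log2\big)<\frac1{10}$. So for $N\ge1$,
$$b(a)\le\frac1{10(N+1)(N+2)}\le\frac1{30(N+1)}.$$
These two bounds have means at most $1/(10d^2)$ and $1/(30d)$. Thus $(6d^2+3d)\,\mathbb E[b(a);N\ge1]\le0.7$, and
$$d(6d+3)S(d)\ge0.3-(6d+3)e^{-d}\chi(d),\qquad\chi(d)=\frac12+\frac{7d}{20}-\frac{2d}{d+1}.$$

The function $\chi$ is convex and is negative at $2/3$ and at $5/2$. This settles $d\le5/2$. For $d=5/2+t$ with $t>0$, we have $\chi(d)\le7t/20$, so
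$$(6d+3)e^{-d}\chi(d)\le\tfrac7{20}e^{-5/2}(18t+6t^2)e^{-t}\le\tfrac7{20}e^{-5/2}\big(18e^{-1}+24e^{-2}\big)<0.29.\qquad∎$$

### C.3 Bernoulli Variables Are Extremal

Let $u(\theta)=1-\mathbb Ee^{-\theta W}$. Jensen's inequality gives $u(\theta)\le1-e^{-\theta}$. Applying (4) to each term of $S_n$ gives
$$S_n(W)=\int_0^\infty\frac{d\theta}{\theta^2}\int_{u(\theta)}^{1-e^{-\theta}}\Gamma(z,\theta)\,dz,\qquad\Gamma(z,\theta)=(1-z)^{n-2}\big(2-(n+1)z\big)-e^{-\nu\theta}.\tag{8}$$
Note that $\Gamma$ increases in $\theta$.

For $W_{[p]}$, the function $u$ is $u_p(\theta)=p(1-e^{-\theta/p})$. Let $\theta_p$ be its inverse, with $\theta_p(z)=\infty$ for $z\ge p$. Put $z_*=2/(n+1)$ and
$$c_p(z)=\Gamma(z,\theta_p(z))=(1-z)^{n-2}\big(2-(n+1)z\big)-(1-z/p)_+^{\nu p}.$$

**Lemma 8.** *There is an absolute $n_0$ such that the following holds for $n\ge n_0$ and $p\in(0,1]$. If $c_p(z_0)=0$ with $0<z_0<\min(p,z_*)$, then $c_p\ge0$ on $(0,z_0)$ and $c_p\le0$ on $(z_0,1)$.*

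*Proof.* Clearly $c_p\le0$ on $[z_*,1)$. Write $\zeta=(n+1)z$. On $(0,\min(p,z_*))$, the function $c_p$ has the sign of
$$F(z)=(n-2)\log(1-z)+\log(2-\zeta)-\nu p\log(1-z/p).$$
Its derivative satisfies
$$\frac{F'(z)}\nu=\frac p{p-z}-\frac{3-\zeta}{(1-z)(2-\zeta)}.$$
This has the sign of $1/p-h(\zeta)$, where
$$h(\zeta)=\frac{n+1+\zeta(2-\zeta)}{\zeta(3-\zeta)}=1+\frac{n+1}{3\zeta}+\frac{n-2}{3(3-\zeta)}.$$
On $(0,2)$, the function $h$ is strictly convex and exceeds $4(n+1)/9$. Its minimizer tends to $3/2$ as $n\to\infty$.

If $(n+1)p\ge9/4$, then $p>z_*$ and $F$ is strictly decreasing. The claim follows.

Suppose that $(n+1)p<9/4$. Since $F$ decreases in $p$, it is bounded below by its value at $(n+1)p=9/4$. That lower bound converges, uniformly on $0\le\zeta\le8/5$, to
$$\log(2-\zeta)-\zeta-\tfrac94\log(1-4\zeta/9).$$
This limit is nonincreasing, and it exceeds $0.27$ at $\zeta=8/5$. So for large $n$, $F>0$ wherever $\zeta\le8/5$, and $h$ is increasing for $\zeta\ge8/5$.

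Beyond $\zeta=8/5$, the derivative $F'$ can therefore change sign only from positive to negative. Hence $F$ is positive before $z_0$ and decreasing after it. This excludes $p<z_*$, since in that case $F(z)\to+\infty$ as $z\uparrow p$. Thus $c_p\le0$ on all of $(z_0,z_*)$. ∎

**Proposition 9.** *For $n\ge n_0$, $\ \varepsilon_n=-\inf_{0<p\le1}S_n(W_{[p]})$.*

*Proof.* Replacing $W$ by $(1-\eta)W+\eta$ and letting $\eta\to0$, we may assume that $W>0$. Then $u$ increases from $0$ to $1$. The function $\Gamma(u(\theta),\theta)$ equals $1$ at $\theta=0$ and is negative when $u(\theta)=z_*$. So it vanishes at some $\theta_0>0$ with $z_0:=u(\theta_0)<z_*$.

As $p$ ranges over $(0,1]$, the value $u_p(\theta_0)$ ranges over $(0,1-e^{-\theta_0}]$. Choose $p$ with $u_p(\theta_0)=z_0$. Then $z_0<p$ and $c_p(z_0)=0$, so Lem. 8 applies.

The derivative $u'(\theta)=\mathbb Ee^{-\theta W^*}$ is log-convex, while $u_p'(\theta)=e^{-\theta/p}$. So $\log(u'/u_p')$ is convex and vanishes at $0$. Unless $u=u_p$, it follows that $u-u_p$ first decreases and then increases. It vanishes at $0$ and at $\theta_0$, so $u\le u_p$ on $[0,\theta_0]$ and $u\ge u_p$ afterwards.

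By (8),
$$S_n(W)-S_n(W_{[p]})=\int_0^{\theta_0}\frac{d\theta}{\theta^2}\int_{u(\theta)}^{u_p(\theta)}\Gamma\,dz-\int_{\theta_0}^\infty\frac{d\theta}{\theta^2}\int_{u_p(\theta)}^{u(\theta)}\Gamma\,dz.$$
In the first integral, $z\le z_0$ and $\theta\ge\theta_p(z)$, so $\Gamma\ge c_p(z)\ge0$. In the second, $z\ge z_0$ and $\theta\le\theta_p(z)$, so $\Gamma\le c_p(z)\le0$. Hence $S_n(W)\ge S_n(W_{[p]})$. ∎

### C.4 The Sharp Constant

**Proposition 10.** *We have $\varepsilon_n=1/(24n^2)+O(n^{-3})$, and $\varepsilon_n\le\ell_n$ for every $n\ge2$.*

*Proof.* Let $d=\nu p\ge1$ and $N\sim\operatorname{Bin}(\nu,p)$. The central moments of $N$ of orders two, three and four are
$$d(1-p),\qquad d(1-p)(1-2p),\qquad3d^2(1-p)^2+O(d).$$
Those of orders five and six are $O(d^2)$ and $O(d^3)$, and $\mathbb P(N<d/2)\le e^{-d/8}$. Since
$$\vartheta(z)=2\log z+1+\frac3{2z}-\frac2{3z^2}+O(z^{-3}),$$
Taylor expansion at $d$ gives, uniformly in $n$ and $p$,
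$$\mathbb E\vartheta(N)=2\log d+1+\frac{1+2p}{2d}-\frac{3p+p^2}{6d^2}+O(d^{-3}).$$
Substituting this and $\ell_n=\log(1+p/d)$ into (6) yields
$$S_n(W_{[p]})=\frac{(1-p)(1-2p)}{6d^2}+O(d^{-3}).\tag{9}$$

Choose $d_0$ so that (9) is positive whenever $d\ge d_0$ and $p\le1/4$. For $d\le d_0$ and large $n$, $S_n(W_{[p]})$ is positive by (7) and Lem. 7. For $p>1/4$, the error in (9) is $O(n^{-3})$, and the main term has minimum $-1/(24\nu^2)$ at $p=2/3$. Prop. 9 now gives the first claim.

In particular $\varepsilon_n-\ell_n\to0$. Lem. 6 then gives the second claim. ∎

## D From Planted Matchings to Excess Information

Let $G$ be an $n\times n$ matrix with unit diagonal and independent $\operatorname{Bernoulli}(p)$ entries elsewhere. Let $G^{(k)}$ be its iterates, starting with the rows. In this section $d=np$, and
$$E_n^{(k)}(p)=\log d+\mathbb E\log G_{11}^{(k)}.$$

### D.1 Realizing the Random Matrix

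**Lemma 11.** *For all $p\in(0,1)$ and $1\le k\le\infty$, $\ \Delta_n^{(k)}\ge E_n^{(k)}(p)$.*

*Proof.* By continuity in $p$, we may assume that $p=|\Lambda|/|\mathbb F|$ for a finite field $\mathbb F$ and a set $\Lambda\subseteq\mathbb F\setminus\{0\}$. Let $\mathcal X=\mathcal Y=\mathbb F^m\setminus\{0\}$. Let $P$ be uniform on $\{(x,y):\langle x,y\rangle\in\Lambda\}$, and take $K=r$. The marginals are uniform and $r$ is constant on the support. As $m\to\infty$, $I\to\log(1/p)$.

With probability tending to one, $X_1,\dots,X_n$ are linearly independent. Given such vectors, the products $\langle X_i,Y_j\rangle$ with $i\ne j$ are independent and uniform on $\mathbb F$. The batch matrix is then a multiple of a matrix with the law of $G$, which is invariant under transposition. Only finitely many zero patterns are possible, so $J_n^{(k)}(r)-I\to E_n^{(k)}(p)$. ∎

### D.2 Two, Three and Infinitely Many Iterations

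**Lemma 12.** *Uniformly for $d\ge1$,*
$$E_n^{(2)}(p)=-\frac{(1-p)(1-2p)}{6d^2}+O(d^{-3}).$$
*For each $n\ge3$, $E_n^{(2)}(p)>0$ when $p<1$ is close enough to $1$.*

*Proof.* Let $D$ be the first row sum of $G$. Put $\xi_i=G^{(1)}_{i1}$ and $C=\sum_i\xi_i$. Then
$$E_n^{(2)}(p)=-\mathbb E\log(D/d)-\mathbb E\log C.$$
Write $v=(1-p)/d$ and $\gamma=(1-p)(1-2p)/d^2$.

The variable $D$ is a size-biased $\operatorname{Bin}(n,p)$ variable. So $\mathbb E\log(D/d)=\mathbb E[Z\log Z]$, where $Z=\operatorname{Bin}(n,p)/d$ has mean one, variance $v$ and third cumulant $\gamma$.

The $\xi_i$ are independent, with $\xi_1=1/D$. By symmetry, $\sum_i\mathbb E\xi_i^j=\mathbb ED^{1-j}=O(d^{1-j})$ for each $j\ge1$. Moreover,
$$\mathbb ED^{-1}=\frac{1-(1-p)^n}d,\qquad\mathbb ED^{-2}=\frac1{d^2}+O(d^{-3}),\qquad\mathbb E\xi_i=\frac{1-\mathbb ED^{-1}}\nu\quad(i\ge2).$$
Summing cumulants shows that $C$ has mean one, variance $v-v^2+O(d^{-3})$ and third cumulant $\gamma+O(d^{-3})$.

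For both $Z$ and $C$, the $j$-th cumulant is $O(d^{1-j})$. So their fourth central moments are $3v^2+O(d^{-3})$, and their fifth and sixth are $O(d^{-3})$. Higher moments show that values below $1/2$ have probability $O(d^{-j})$ for every $j$. These values contribute negligibly; for $\log C$, use $C\ge1/D$ and the Cauchy–Schwarz inequality. Taylor expansion gives
$$\mathbb E\log\frac Dd=\frac v2-\frac\gamma6+\frac{v^2}4+O(d^{-3}),\qquad\mathbb E\log C=-\frac v2+\frac\gamma3-\frac{v^2}4+O(d^{-3}).\tag{10}$$
Their sum is $\gamma/6+O(d^{-3})$, which proves the first claim.

For the second claim, put $q=n\nu$. If $G$ has exactly one zero, direct normalization gives
$$\Phi:=\sum_i\log(nG_{ii}^{(2)})=2\ell_n-\nu\log(1+1/q).$$
Thus $E_n^{(2)}(1-\eta)=\eta(\nu\Phi-1)+O(\eta^2)$ for fixed $n$.

We have $1/\nu+1/n=2\sinh\ell_n$ and $q^{-1/2}=2\sinh(\ell_n/2)$. Differentiation shows that $\sinh t-t\le\frac43\sinh^3(t/2)$ for $t\ge0$. Together with $\log(1+t)\le t-t^2/2+t^3/3$, this gives
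$$\Phi-\frac1\nu\ge\frac\nu{q^2}\Big(\frac12-\frac1{3q}-\frac13\sqrt{\frac n\nu}\Big).$$
The expression in parentheses increases in $n$ and is positive at $n=3$. ∎

**Lemma 13.** $\displaystyle\liminf_{d\to\infty}\,d^2\liminf_{n\to\infty}E_n^{(3)}(d/n)\ge1/3$.

*Proof.* Let $\rho$ be the first row sum of $G^{(2)}$. By exchangeability $\mathbb E\rho=1$, so
$$E_n^{(3)}-E_n^{(2)}=\mathbb E[\rho-1-\log\rho].$$

Fix $d$ and let $n\to\infty$. To compute $\rho$, explore row $1$, the columns that it meets, and the rows that meet those columns. The number of nonzero entries found is tight, and collisions have probability tending to zero. Hence $\rho$ converges in law to
$$\rho_d=\frac1D\sum_{j=1}^D\frac1{1/D+V_j}.$$
Here $D\sim1+\operatorname{Poi}(d)$ and $V_1,V_2,\dots$ are all independent. For $j\ge2$, $V_j$ has the law of
$$V=\frac1{1+N_0}+\sum_{l=1}^N\frac1{2+N_l},$$
where $N,N_0,N_1,\dots$ are independent $\operatorname{Poi}(d)$ variables. The variable $V_1$ lacks the first term. By Fatou's lemma and Lem. 12, it suffices to prove that
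$$\liminf_{d\to\infty}d^2\,\mathbb E[\rho_d-1-\log\rho_d]\ge1/2.\tag{11}$$

Each term $1/(2+N_l)$ has mean $1/d+O(d^{-2})$ and variance $O(d^{-3})$. So $V=N/d+O_{\mathbb P}(1/d)$, and $\sqrt d\,(V-1)\Rightarrow\mathcal N(0,1)$.

Condition on a value of $D$ with $D/d\to1$. Let $Z,Z'$ be independent copies of $(1/D+V)^{-1}$, so that $\sqrt d\,(Z-Z')\Rightarrow\mathcal N(0,2)$. For fixed $t>0$, Fatou's lemma gives
$$\big|\mathbb Ee^{itdZ/D}\big|^2=1-\mathbb E\Big[1-\cos\frac{td(Z-Z')}D\Big]\le1-\frac{t^2-o(1)}d.$$
Multiply over $j=2,\dots,D$, and use that $D/d\to1$ in probability. This gives
$$\limsup_{d\to\infty}\big|\mathbb Ee^{itd(\rho_d-1)}\big|\le e^{-t^2/2}.$$

With $z=d(\rho-1)$, we have, uniformly in $\rho>0$,
$$d^2(\rho-1-\log\rho)\ge(1-o(1))\min\Big(\frac{z^2}2,\frac2{t^2}\Big)\ge(1-o(1))\frac{1-\cos tz}{t^2}.$$
So the left side of (11) is at least $(1-e^{-t^2/2})/t^2$. Let $t\to0$. ∎

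**Lemma 14.** *For $d=2\log2$, $\ \liminf_nE_n^{(\infty)}(d/n)>0.1$.*

*Proof.* For a nonnegative square matrix with positive diagonal, the balancing iterates converge to a doubly stochastic matrix (Sinkhorn and Knopp, 1967). Call this limit $H$. On the support of $G$, $\log G^{(k)}_{ij}$ is a function of $i$ plus a function of $j$. Hence
$$\sum_i\log G_{ii}^{(k)}=\sum_{i,j}H_{ij}\log G_{ij}^{(k)}\longrightarrow\sum_{i,j}H_{ij}\log H_{ij}.$$

View the off-diagonal entries of $G$ as a directed graph. By Birkhoff's theorem, every edge with $H_{ij}>0$ lies on a directed cycle. Let $Z$ count the edges leaving vertex $1$ that lie on directed cycles. The first row of $H$ has entropy at most $\log(1+Z)$. By exchangeability and Jensen's inequality,
$$E_n^{(\infty)}\ge\log d-\mathbb P(Z>0)\log\Big(1+\frac{\mathbb EZ}{\mathbb P(Z>0)}\Big).$$

For fixed $L$, a cycle of length at most $L$ passes through vertex $1$ with probability $O(1/n)$. A longer cycle supplies paths of length $L$ both into and out of that vertex. The two explorations converge to independent $\operatorname{Poi}(d)$ branching processes. Each survives with probability $1/2$, because $1-e^{-d/2}=1/2$. Letting $L\to\infty$ gives $\limsup_n\mathbb P(Z>0)\le1/4$.

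The same argument, conditioned on the presence of one edge, gives $\limsup_n\mathbb EZ\le d/4$. Since $a\log(1+b/a)$ increases in both arguments,
$$\liminf_nE_n^{(\infty)}\ge\log d-\tfrac14\log(1+d)>0.109.\qquad∎$$

### D.3 Two Iterations in a Single Order

**Lemma 15.** $\displaystyle\liminf_{n\to\infty}\ \sup_{P,K}\big(J_R^{(2)}(K)-I\big)>0$.

*Proof.* Fix a large $d$ and a small $\eta>0$. Put $\alpha=(1+\eta)/2$ and $\beta=d/(d+1)$. Let $P'$ be the distribution from Lem. 11, now with density $p=d/(\alpha n)$. Define $P$ as follows.

- With probability $\eta$, draw $(X,Y')\sim P'$ and set $Y=(Y',1)$. Call such a pair *informative*.
- Otherwise set $X=*$ and $Y=(Y',L)$, where $Y'$ is uniform and the label $L\in\{0,1\}$ is an independent fair bit.

For $x\ne*$, let $K(x,(y',l))=l\cdot\mathbf 1\{P'(x,y')>0\}$. Let $K(*,(y',l))=b_l$, where $b_1=\beta$ and $\alpha b_1+(1-\alpha)b_0=1$.

For fixed $n$, pass to the limit as in Lem. 11. The off-diagonal entries in informative rows and label-one columns become independent $\operatorname{Bernoulli}(p)$ variables. The ratio $r$ becomes $n/d$ on informative pairs. On the other pairs it is $1/(1+\eta)$ for label one and $1/(1-\eta)$ for label zero.

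Now let $n\to\infty$. Each $*$-row has sum $(1+o_{\mathbb P}(1))n$, and an informative row has limiting sum $D\sim1+\operatorname{Poi}(d)$. After row normalization, the mass that a label-one column receives from the other rows converges in law to
$$C=(1-\eta)\beta+\sum_{l=1}^{N'}\frac1{2+N_l},\qquad N'\sim\operatorname{Poi}(\eta d/\alpha),\quad N_l\sim\operatorname{Poi}(d),$$
with all variables independent.

If pair $1$ is informative, then $R^{(2)}_{11}\Rightarrow1/(1+DC)$. Otherwise $nR_{11}^{(2)}$ converges to $\beta/C$ for label one, and to $1/(1-\eta)$ for label zero. In each case the reciprocals have bounded means, so the negative parts of the logarithms are uniformly integrable. By Fatou's lemma, the limiting excess is at least
$$\Psi(\eta)=\eta\,\mathbb E\log\frac d{1+DC}+\frac{1-\eta}2\,\mathbb E\log\frac{(1+\eta)\beta}C.$$

We have $\Psi(0)=0$. For $N\sim\operatorname{Poi}(d)$, the identity $d\,\mathbb Eh(N+1)=\mathbb E[Nh(N)]$ gives
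$$\begin{aligned}\Psi'(0)&=\mathbb E\log\frac d{1+\beta D}+1-d\,\mathbb E\log\Big(1+\frac1{\beta(N+2)}\Big)\\&=1-\log\beta-\mathbb E\log\frac Dd-\mathbb E\Big[D\log\Big(1+\frac1{\beta D}\Big)\Big].\end{aligned}$$
The Poisson limit of (10) is $\mathbb E\log(D/d)=1/(2d)+1/(12d^2)+O(d^{-3})$. Expanding the last logarithm, we find
$$\Psi'(0)=\Big(1-\log\beta-\frac1\beta\Big)-\frac1{2d}-\frac1{12d^2}+\frac1{2\beta^2d}-\frac1{3d^2}+O(d^{-3})=\frac1{12d^2}+O(d^{-3}).$$
Hence $\Psi(\eta)>0$ for large $d$ and small enough $\eta$. ∎

### D.4 Proof of Main Results

*Proof of Thm. 1.* Props. 5 and 10 give both upper bounds. Lems. 11 and 12 with $p=2/3$ give $\Delta_n^{(2)}\ge1/(24n^2)-O(n^{-3})$. Strict positivity follows from the same two lemmas for $n\ge3$, and from Example 2 for $n=2$. ∎

*Proof of Thm. 2.* For $k\ge3$, monotonicity gives $\Delta_n^{(k)}\ge\Delta_n^{(3)}\ge\Delta_n^{(2)}>0$. Lems. 11 and 13 give $\liminf_n\Delta_n^{(3)}>0$. Together these prove the uniform lower bound. Lem. 14 gives the bound for $k=\infty$, and Lem. 15 gives part (b).

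For the upper bound, let $\tau$ be an independent uniform permutation, and move $Y_i$ to position $\tau(i)$. Let $\mathcal O$ consist of the $X_i$ and the shuffled $Y_i$. Put $b_{ij}=\mathbb P(\tau(i)=j\mid\mathcal O)$.

Balancing commutes with column permutations. So, in either order, the batch objective is $n^{-1}\sum_i\log(nH_{i,\tau(i)})$, where the matrix $H$ is a function of $\mathcal O$ whose entries sum to $n$. By Gibbs' inequality, its conditional mean is at most $n^{-1}\sum_{i,j}b_{ij}\log(nb_{ij})$. Writing $\mathsf H$ for Shannon entropy, we get
$$nJ_n^{(k)}(K)\le n\log n-\sum_i\mathsf H(\tau(i)\mid\mathcal O)\le n\log n-\mathsf H(\tau\mid\mathcal O)=\log\frac{n^n}{n!}+I(\tau;\mathcal O).$$
Given $\tau$, the law of $\mathcal O$ has relative entropy $nI$ with respect to $P_X^{\otimes n}\otimes P_Y^{\otimes n}$. Hence $I(\tau;\mathcal O)\le nI$. Finally, $n!>(n/e)^n$. ∎

## E Spectral Analysis of the Bias

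*Proof of Thm. 3.* We treat the order that starts with the rows; the other order is symmetric. Let $P_n$ be the empirical measure, and write its marginals as $(1+a)P_X$ and $(1+b)P_Y$.

Starting from $g=0$, alternate the updates
$$f=\log\mu_X\big((1+b)e^{-g}\big),\qquad g=\log\mu_Y\big((1+a)e^{-f}\big).$$
Let $(f_k,g_k)$ be the pair after $k$ updates. By induction, $nR_{ij}^{(k)}=r(X_i,Y_j)e^{-f_k(X_i)-g_k(Y_j)}$. The batch objective is therefore $P_n(\log r)-F_k$, where
$$F_k(a,b)=P_X\big((1+a)f_k\big)+P_Y\big((1+b)g_k\big).$$

**Uniform smoothness.** Replacing $(f,g)$ by $(f+t,g-t)$ commutes with the updates and does not change $F_k$. So we may center $g$ after each round. One centered round is holomorphic in $(g,a,b)$ near the origin and vanishes there. Its derivative in $g$ is $\mu_Y\mu_X$, which has norm $s_2^2<1$ on centered functions.

It follows that a small complex ball of functions $g$ is mapped into itself, for all centered $(a,b)$ in a fixed complex neighborhood of $0$. On that neighborhood the $F_k$ are holomorphic and uniformly bounded. On a smaller one, Cauchy's estimates bound their first four derivatives uniformly in $k$.

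The empirical pair $(a,b)$ leaves this neighborhood with exponentially small probability. On that event $|F_k|=O(\log n)$, because the batch objective lies between its value at $k=1$ and $\log n$.

**The quadratic term.** Let $a_j=P_n(\alpha_j)$ and $b_j=P_n(\beta_j)$ for $j\ge2$. Then $\mathbb Ea_j^2=\mathbb Eb_j^2=1/n$ and $\mathbb Ea_jb_j=s_j/n$. The function $F_1$ has no constant or linear term. Its quadratic term is
$$\sum_{j\ge2}\big(s_ja_jb_j-\tfrac12s_j^2b_j^2\big),$$
which has mean $\sum_{j\ge2}s_j^2/(2n)$.

Let $\delta_k$ be the change in the potential that is updated at step $k+1$. The values of $e^{\delta_k}$ are the sums being normalized, so their empirical average is one. Therefore
$$F_k-F_{k+1}=P_n\big(e^{\delta_k}-1-\delta_k\big).$$
The linear part of $\delta_1$ is $\mu_Y(a-\mu_Xb)$. Each further step applies $-\mu_X$ or $-\mu_Y$ to it. So $F_k-F_{k+1}$ has no constant or linear term, and its quadratic term is
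$$\tfrac12\sum_{j\ge2}s_j^{2k}(a_j-s_jb_j)^2.$$
This has mean $\sum_{j\ge2}s_j^{2k}(1-s_j^2)/(2n)$. By telescoping, the quadratic term of $F_k$ has mean $\sum_{j\ge2}s_j^{2k}/(2n)$.

**The remainder.** Cubic monomials in $P_n-P$ have mean $O(n^{-2})$, and $\mathbb E\|P_n-P\|^4=O(n^{-2})$. Taylor's theorem now gives the formula for the bias. It also gives $\mathbb EF_k^2=O(n^{-2})$ and $\operatorname{Cov}(P_n(\log r),F_k)=O(n^{-2})$. These two estimates hold for both orders, which proves the formula for the variance. All bounds are uniform in $k$, so they pass to $k=\infty$ by dominated convergence. ∎
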